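# Uniform Spreading of Attractor Bumps under Slow Synaptic Depression and Weak Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-term depression (STD) has been proposed as a way for a continuous attractor neural network (CANN) to store a cue on a plateau of activity and then fall silent. We solve the CANN with Gaussian interactions and divisive inhibition, without truncation, in the limit of slow synapses at fixed network parameters. The feature space is a large torus of any dimension, and the synapses start at rest. The noise vanishes in the limit, but not too fast: any positive power of the time-scale ratio is allowed. We prove that the bump covers the torus uniformly within every fixed fraction of the STD time and leaves no spatial trace in the synapses. Its height follows a closed ordinary differential equation, which gives the exact shut-off boundary and plateau lifetime. Uniform spreading holds for general synaptic models that are affine in the firing rate, as long as firing lowers the efficacy. If firing instead raises the efficacy of a resting synapse, and the noise is at most the time-scale ratio, the bump stays near the cue for a time of synaptic order.

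## 1 Introduction

A circuit for short-term memory has to keep a stimulus after it disappears, and to release it when it is no longer needed. Continuous attractor neural networks (CANNs) meet the first demand by storing a feature as the position of a bump of activity. With static synapses, the bump never switches itself off.

Real synapses weaken with use, on a time scale $\tau_d$ much longer than the signaling time $\tau_s$ [1]. Fung, Wong, Wang and Wu [2, 3] found that this short-term depression (STD) can produce a plateau: the bump survives for a time of order $\tau_d$ and then collapses. They proposed the plateau as a memory that terminates itself. Their analysis of it uses a few Gaussian modes and keeps the bump centered on the cue.

Does the bump stay there when $\tau_d\gg\tau_s$? STD is known to set bumps in motion [2–6], and motion helps a bump to keep its height [6]. Facilitation has been shown to reduce drift and diffusion, and depression to increase them [7, 8]. Recent work adds diffusing resources [9]. These theories describe stationary or uniformly moving states and their perturbations. The plateau is a nonlinear transient, during which the bump may cross the network many times. To our knowledge, it has not been solved.

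In this study, we solve it on a large torus in the limit $\tau_s/\tau_d\to0$, starting from rested synapses, with weak noise and fixed network parameters. We find that the bump depletes the whole network evenly. A plateau still exists, but the bump position is uniformly distributed over it. Its lifetime and the shut-off boundary are explicit, and the boundary is proportional to the size of the network. We also treat depression and facilitation together, a problem raised in [2]. The initial effect of firing on a resting synapse decides whether the cue is lost at once.

The mechanism resembles metadynamics [10], in which a particle is repelled by its own past. Uniform coverage is known for self-repelling diffusions at fixed noise strength [11], and for metadynamics that is assumed to be in instantaneous thermal equilibrium [12]. Here the noise vanishes, and no equilibrium distribution is available. We use the noise only to leave unstable equilibria, an idea that goes back to Kifer [13] and Pemantle [14]. We then show that this local property already forces uniform depletion.

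## 2 The Model

We measure time in units of $\tau_s$ and length in units of the interaction range $a$, and rescale the synaptic input $u$ as in [2]. The feature space is $\mathbb T=(\mathbb R/L\mathbb Z)^d$. The network obeys

$$\partial_tu=-u+J*(pr)+\eta\xi,\qquad r=\frac{u^2}{1+\kappa\int u^2},\tag{1}$$

where $r$ is the firing rate, $p$ is the synaptic efficacy and $\kappa>0$. The interaction $J$ is the periodized Gaussian: $\hat J(\omega)=e^{-|\omega|^2/2}$, where $\hat f(\omega)=\int_{\mathbb T}fe^{-i\omega\cdot x}dx$ and $\omega\in(2\pi/L)\mathbb Z^d$.

Let $\varepsilon=\tau_s/\tau_d$, and let $s=\varepsilon t$ be the slow time. Each site carries a finite-dimensional synaptic state $y(x,t)$ with

$$\partial_ty=\varepsilon\,[F(y)+rH(y)],\qquad p=W(y).\tag{2}$$

The functions $F,H,W$ are smooth. We assume that a compact set $\mathcal K$ is forward invariant whenever $r\ge0$, and contains a rest state $y_0$ with $F(y_0)=0$ and $W(y_0)=1$. The immediate effect of firing on the efficacy is

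$$\chi(y)=\nabla W(y)\cdot H(y).$$

The model of [2] is the case $y=p$,

$$\partial_tp=\varepsilon\,(1-p-\bar\beta pr),\qquad \chi=-\bar\beta p.\tag{3}$$

The model with both depression and facilitation in [3] also has the form (2). In the notation used there, $\chi(y_0)$ has the sign of $\alpha f_{\max}-\beta$.

We take $u$ in the real Hilbert space $X$ with norm $\|u\|^2=L^{-d}\sum_\omega e^{|\omega|^2/2}|\hat u(\omega)|^2$. This norm controls every derivative of $u$, and $\langle J*f,v\rangle=\int fv$. The noise is

$$\xi(t)=\sum_jc_j\,\zeta_{j,\lfloor t\rfloor}\,e_j,\qquad c_j>0,\quad\sum_jc_j^2\le1,\tag{4}$$

where the $e_j$ are the real Fourier modes, normalized in $X$, and the $\zeta_{j,i}$ are independent and uniform on $[-1,1]$. For the main result we assume that, as $\varepsilon\to0$,

$$\eta\to0,\qquad \varepsilon\log(1/\eta)\to0\ \ (d=1),\qquad \varepsilon\log^2(1/\eta)\to0\ \ (d\ge2).\tag{5}$$

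Since $\int r\le1/\kappa$, solutions exist for all time and are bounded in $X$. By Gronwall's inequality, $y(\cdot,t)$ is uniformly Lipschitz on bounded intervals of $s$.

Put $C_0=\max_{\mathcal K}|W|\cdot\sup_{\|n\|=1}\int|n|^3$. Then $d\|u\|/dt\le-\|u\|+C_0\|u\|^2+\eta$. We define the shut-off time $t_{\rm off}$ as the first time at which $\|u\|$ falls to $A_0=1/(2C_0)$. After it, $\|u\|\le A_0e^{-(t-t_{\rm off})/2}+2\eta$ forever, provided $\eta$ is small.

### 2.1 The CANN with Static Synapses

On the infinite line the bump is Gaussian and its distortion modes are known [15]. We need the corresponding facts on the torus.

**Lemma 1.** *There is $L_0$ such that, for $L\ge L_0$ and every $d$, the equation $U=J*U^2$ has a positive even solution $U(x)=\prod_iU_1(x_i)$ with the following properties.*

*(a) The compact self-adjoint operator $Kv=2J*(Uv)$ on $X$ has the eigenvalue $2$ on $U$ and the eigenvalue $1$ on the span of the $\partial_iU$. On the orthogonal complement of these vectors, its spectrum lies in $[0,3/5]$.*

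*(b) The functions $\rho=U^2$ and $\sigma=U^3$ have strictly positive Fourier coefficients, and $\log(\hat\sigma/\hat\rho)=(\tfrac16+o(1))|\omega|^2$ as $|\omega|\to\infty$.*

*(c) The mass $M=\int U^2$ tends to $(2\sqrt{2\pi})^d$ as $L\to\infty$.*

We fix $L\ge L_0$. The rescaled inhibition is $\bar k=4\kappa M$, and we assume $0<\bar k<1$. If the efficacy is a constant $Q\ge\sqrt{\bar k}$, the noiseless network has the stationary bumps $b(Q)U(\cdot-z)$, where

$$b(Q)=\frac2{\bar k}\Big(Q+\sqrt{Q^2-\bar k}\Big).\tag{6}$$

The initial state is a bump at the cue $z=0$, loaded before the synapses have changed:

$$u(0)=b(1)U,\qquad y(\cdot,0)=y_0.\tag{7}$$

The bump position $z(t)$ is the maximizer of $\langle u(t),U(\cdot-z)\rangle$. It is unique when $u$ is close to a bump.

## 3 Dynamics of the CANN with Slow Synapses

This section states the results. All proofs are in Sec. 4.

### 3.1 Uniform Spreading

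Suppose that the firing of the bump were shared equally by all synapses. Their common state would solve

$$\frac{dY}{ds}=F(Y)+\bar R(W(Y))\,H(Y),\qquad Y(0)=y_0,\qquad \bar R(Q)=\frac{M\,b(Q)}{L^dQ}.\tag{8}$$

Let $S_*\in(0,\infty]$ be the first time at which $W(Y)=\sqrt{\bar k}$. The firing is localized at every instant, and yet Eq. (8) is exact in the limit.

**Theorem 1.** *Fix $d$, $L\ge L_0$, $\bar k\in(0,1)$ and the synaptic model (2). Start from (7), and let $\varepsilon\to0$ under condition (5). Let $0<S<S_*$, and suppose that $\chi(Y)<0$ on $[0,S]$. Then the following limits hold in probability.*

*(i) The synapses stay uniform and the activity stays a single bump:*

$$\sup_{s\le S}\Big[\|y(\cdot,s/\varepsilon)-Y(s)\|_\infty+\big\|u(s/\varepsilon)-b(W(Y(s)))\,U(\cdot-z(s/\varepsilon))\big\|\Big]\to0.$$

*(ii) The position equidistributes. For every continuous $\varphi$ and $0\le s_1<s_2\le S$,*

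$$\frac1{s_2-s_1}\int_{s_1}^{s_2}\varphi(z(s/\varepsilon))\,ds\to\frac1{L^d}\int_{\mathbb T}\varphi.$$

*(iii) If in addition $S_*<\infty$, $\chi(Y)<0$ on $[0,S_*]$ and $(W\circ Y)'(S_*)<0$, then $\varepsilon t_{\rm off}\to S_*$.*

By (ii), a reading of the position at a uniformly random slow time in $[s_1,s_2]$ is asymptotically uniform, whatever the cue. By (i), the cue leaves no trace of order one in the synapses. If $\chi(y_0)<0$, both statements hold for some $S>0$.

### 3.2 The Phase Diagram and the Plateau

For the model (3), Eq. (8) becomes

$$\frac{dP}{ds}=1-P-\tilde\beta\Big(P+\sqrt{P^2-\bar k}\Big),\qquad P(0)=1,\qquad\tilde\beta=\frac{2M\bar\beta}{\bar kL^d}.\tag{9}$$

**Corollary 2.** *Consider the model (3) with fixed $\bar\beta>0$, in the limit of Theorem 1. Put*

$$\bar\beta_c=\frac{L^d}{2M}\sqrt{\bar k}\,\Big(1-\sqrt{\bar k}\Big).\tag{10}$$

*If $\bar\beta<\bar\beta_c$, then $S_*=\infty$ and $\varepsilon t_{\rm off}\to\infty$ in probability. If $\bar\beta>\bar\beta_c$, then in probability*

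$$\varepsilon t_{\rm off}\to S_*=\int_{\sqrt{\bar k}}^1\frac{dP}{\tilde\beta\big(P+\sqrt{P^2-\bar k}\big)-(1-P)}.\tag{11}$$

*In both cases, statements (i) and (ii) hold for every $S<S_*$.*

The boundary grows like $L^d$. For given $\bar k$ and $\bar\beta$, a large enough network therefore does not shut off on the time scale $\tau_d$. The boundary peaks at $\bar k=1/4$, so weakening the inhibition can also cause shut-off, because a taller bump consumes more resources. The lifetime stays bounded as $\bar\beta\downarrow\bar\beta_c$, since the integrand has only an inverse square-root singularity.

### 3.3 Retention of the Cue

Each of three changes to the hypotheses prevents the spreading.

**Theorem 3.** *Let $L\ge L_0$, start from (7), and let $\varepsilon\to0$.*

*(a) (Facilitation.) Fix a model with $\chi(y_0)>0$, and let $\eta\le\varepsilon$. There are $s_0,C>0$ such that, for small $\varepsilon$ and every realization of the noise, $\varepsilon t_{\rm off}>s_0$ and $|z(s/\varepsilon)|\le Cs$ for $s\le s_0$.*

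*(b) (Vanishing depression.) In the model (3), let $\bar\beta=O(\varepsilon)$ and $\eta=o(\varepsilon)$. Allow $\bar k<1$ to vary with $\varepsilon$, bounded away from $0$. Then, for every $S$, $z\to0$ uniformly on $[0,\min(t_{\rm off},S/\varepsilon)]$.*

*(c) (Vanishing noise.) If $\varepsilon\log(1/\eta)\to\infty$, statements (i) and (ii) of Theorem 1 cannot both hold.*

Part (a) shows that the sign of $\chi(y_0)$ separates retention from immediate loss. Part (c) shows that, for $d=1$, condition (5) has the sharp scale.

## 4 Analysis

Constants $c,C>0$ may depend on the model and on $S$, but not on $\varepsilon$, $\eta$ or the realization of the noise. A dot denotes $d/dt$, and a prime on a function of time denotes $d/ds$.

### 4.1 The Static Bump

We prove Lemma 1, first for $d=1$. Let $G$ be the standard Gaussian density and $\Phi=\sqrt2e^{-x^2/4}$, so that $\Phi=G*\Phi^2$ on $\mathbb R$. Let $E$ be the space of even continuous functions with norm $\sup e^{|x|}|\phi(x)|$. Write $\phi^L=\sum_j\phi(\cdot+jL)$, and define

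$$\mathcal T_\infty\phi=G*\phi^2,\qquad\mathcal T_L\phi=G*\big(\mathbf 1_{[-L/2,L/2]}(\phi^L)^2\big).$$

Then $(\mathcal T_L\phi)^L=J*(\phi^L)^2$. On $[-L/2,L/2]$ we have $|\phi^L-\phi|\le Ce^{|x|-L}\|\phi\|_E$. Hence the bilinear maps that define $\mathcal T_L$ and $\mathcal T_\infty$ differ by $O(e^{-L/2})$ in norm. The normalized maps $\mathcal S_L\phi=\sqrt2\,\mathcal T_L\phi/(\mathcal T_L\phi)(0)$ therefore converge to $\mathcal S_\infty$ in $C^1$ near $\Phi$.

The operator $v\mapsto2G*(\Phi v)$ is compact on $E$. By Mehler's formula, it has on $L^2(\Phi\,dx)\supset E$ the complete system of eigenfunctions $\Phi(x)\mathrm{He}_j(x\sqrt{3/2})$, with eigenvalues $2^{1-j}$. Only even $j$ occur in $E$, and the normalization removes $j=0$. Thus $D\mathcal S_\infty(\Phi)$ has spectral radius $1/2$.

For large $L$, the map $\mathcal S_L$ consequently contracts a small ball about $\Phi$ in an equivalent norm. The iterates of $\Phi$ converge to a fixed point $\phi_L$, and $\phi_L\to\Phi$ as $L\to\infty$. We have $\mathcal T_L\phi_L=c_L\phi_L$ with $c_L\to1$. Then $U=\phi_L^L/c_L$ is a positive even solution, and (c) follows.

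Each periodized iterate has nonnegative Fourier coefficients, so $\hat U\ge0$. For large $L$, the coefficients at $0$ and $\pm2\pi/L$ are positive, because $\phi_L\to\Phi$ in $L^1$. The identity

$$\hat U(\omega)=L^{-1}e^{-\omega^2/2}\sum_{\omega_1}\hat U(\omega_1)\hat U(\omega-\omega_1)\tag{12}$$

then makes all coefficients positive.

Write $\hat U(\omega)=e^{-\omega^2+h_j}$ at $\omega=2\pi j/L$. Keeping one term of (12) gives $h_j\ge h_{\lfloor j/2\rfloor}+h_{\lceil j/2\rceil}-C$ for $j\ge2$. By induction, $h_j-C\ge j(h_1-C)$. In the other direction, (12) improves a bound $\hat U=O(e^{-\alpha\omega^2})$ to one with exponent $(1+\alpha)/2$. Starting from $\alpha=1/2$, we reach any $\alpha<1$. Hence $\log\hat U=-(1+o(1))\omega^2$.

It follows that $\log\hat\rho=-(\frac12+o(1))\omega^2$. Also $\log\hat\sigma=-(\frac13+o(1))\omega^2$: convolve the upper bounds, and for the lower bound keep one term with three nearly equal frequencies. This proves (b).

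Since $\langle Kv,w\rangle=2\int Uvw$, the operator $K$ is self-adjoint and nonnegative. The equation for $U$ gives $KU=2U$ and $K\partial_xU=\partial_xU$. The sum of the squared eigenvalues is

$$4\iint_{\mathbb T^2}J(x-x_1)^2U(x)U(x_1)\ \longrightarrow\ 4\iint_{\mathbb R^2}G(x-x_1)^2\Phi(x)\Phi(x_1)=\frac{16}3.$$

The eigenvalues $2$ and $1$ contribute $5$. Every other eigenvalue thus has square at most $\frac13+o(1)<(3/5)^2$, which proves (a).

For general $d$, take the product of one-dimensional solutions. Then $K/2$ is the tensor product of the one-dimensional operators $K/2$, and all three statements follow. ∎

### 4.2 Height, Shape and Position

Write $u=An$ with $A=\|u\|$, and put

$$N_p(n)=\int pn^3,\qquad g_p(n)=J*(pn^2)-N_p(n)\,n,\qquad m=\frac A{1+\kappa A^2\int n^2}.$$

Before $t_{\rm off}$ we have $c\le m\le C$, and Eq. (1) reads

$$\dot A=A\,(mN_p(n)-1)+O(\eta),\qquad\dot n=m\,g_p(n)+O(\eta).\tag{13}$$

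The vector $3g_p$ is the gradient of $N_p$ on the unit sphere of $X$.

Let $n_z=U(\cdot-z)/\|U\|$, and let $D=\|n-n_{z(t)}\|$ be the distance from $n$ to this family. At $n_0$, the derivative of $g_1$ along the sphere is $(K-1)/\|U\|$. By Lemma 1(a), it vanishes along the family and is negative definite across it. Hence, in a tube around the family, $z$ is a smooth function of $n$, and

$$N_1(n_0)-N_1(n)\asymp D^2,\qquad\|g_1(n)\|\asymp D.$$

**Lemma 2.** *Let $Q(t)$ take values in a fixed compact subset of $(0,\infty)$, and put $\Theta(t)=\sup_{[0,t]}\|p-Q\|_\infty$. There are $\delta_0,c_0>0$ such that, for small $\eta$ and as long as $t\le t_{\rm off}$ and $\Theta\le\delta_0$,*

$$D\le C(\Theta+\eta),\qquad\dot z=c_0m\,\nabla(\sigma*p)(z)+O(\Theta^2+\eta).\tag{14}$$

*Proof.* We have $g_p=Qg_1+g_{p-Q}$ and $\|g_{p-Q}\|\le C\Theta$. Therefore

$$\frac d{dt}N_1(n)\ge\|g_1\|\,\big(c\|g_1\|-C(\Theta+\eta)\big).$$

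The deficit $N_1(n_0)-N_1(n)$ starts at zero and decreases whenever it exceeds $C(\Theta+\eta)^2$. As $\Theta$ is nondecreasing, this proves the first bound. It also keeps $n$ in the tube if $\delta_0$ is small.

The vectors $\partial_{z_i}n_z$ are orthogonal and have equal length. Up to $O(D)$, the derivative of $z_i(n)$ is a constant multiple of $\langle\,\cdot\,,\partial_{z_i}n_z\rangle$. These vectors lie in the kernel of the Hessian of $N_1$, so $\langle g_1(n),\partial_{z_i}n_z\rangle=O(D^2)$. Finally,

$$\langle g_{p-Q}(n),\partial_{z_i}n_z\rangle=\frac{\partial_i(\sigma*p)(z)}{3\|U\|^3}+O(\Theta D).$$

Together with $\|\dot n\|=O(\Theta+\eta)$, this gives the second formula. ∎

### 4.3 Escape from Unstable Positions

Define

$$\Gamma=\int p\,\Delta(n^3),\qquad\Gamma_+=\max(\Gamma,0).$$

This is the curvature of the efficacy as seen by the bump. It is positive when the bump sits in a depleted spot.

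**Lemma 3.** *Assume (5), and take $\delta_0$ small enough. Let $t_1\le\min(t_{\rm off},S/\varepsilon)$ be a random time with $\Theta(t_1)\le\delta_0$. Then $\mathbb E\big[\varepsilon\int_0^{t_1}\Gamma_+\,dt\big]\to0$.*

*Proof.* **Step 1: positive curvature implies instability.** Suppose $g_p(n)=0$ and $N_p(n)>0$. Then $n=J*(pn^2)/N_p(n)$, so all derivatives of $n$ belong to $X$. Translating $n$ in direction $i$ gives a smooth curve on the sphere, along which $N_p$ has second derivative $\int p\,\partial_i^2(n^3)$. If $\Gamma>0$, the Hessian of $N_p$ therefore has a positive direction. The Hessian is self-adjoint and equals $-3N_p(n)$ plus a compact operator, so it has a positive eigenvalue.

If also $mN_p(n)=1$, the state is an equilibrium of the system with $\varepsilon=\eta=0$. The Jacobian of (13) there is block triangular, because $g_p(n)=0$. Hence it too has a positive eigenvalue.

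**Step 2: noise expels the state from such an equilibrium.** We claim that there are $\lambda>0$ and a ball around the equilibrium, in the norm $\|u\|+\|y\|_\infty$, with the following property. For small $\varepsilon$ and every integer $t_0$, the probability of staying in the ball throughout $[t_0,\,t_0+\lambda^{-1}\log(1/\eta)]$ is at most $C\eta$.

Let $\mathcal L$ be the linearization of (1) and (2) at the equilibrium, with $\varepsilon=\eta=0$. It is block triangular. One diagonal block is $-1$ plus a compact operator, and the other is $0$. Its spectrum in the open right half-plane is thus a nonempty finite set of eigenvalues. Split vectors accordingly as $w=w_++w_-$. For some $\lambda>0$ there is an equivalent norm in which, for $t\ge0$,

$$|e^{t\mathcal L}w_+|\ge e^{3\lambda t}|w_+|,\qquad|e^{t\mathcal L}w_-|\le e^{\lambda t}|w_-|.$$

An unstable eigenvector lies in $X\times\{0\}$, so $(e_j,0)_+\ne0$ for some $j$. Since $(e^\mu-1)/\mu\neq0$ for $\operatorname{Re}\mu>0$, the vector $v=\int_0^1e^{t\mathcal L}(e_j,0)\,dt$ also has $v_+\ne0$.

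Fix all noise variables except $\zeta_{j,t_0}$. Suppose that two of its values, $\zeta$ and $\tilde\zeta$, both keep the solution in the ball. The difference $w$ of the two solutions vanishes at $t_0$ and satisfies

$$\dot w=\mathcal Lw+\eta c_j(\zeta-\tilde\zeta)(e_j,0)\,\mathbf 1_{t<t_0+1}+O(\delta|w|).$$

Here $\delta$ can be made arbitrarily small by shrinking the ball and $\varepsilon$. Hence $w(t_0+1)=\eta c_j(\zeta-\tilde\zeta)(v+O(\delta))$. This vector lies in a cone $|w_-|\le C_1|w_+|$, with $C_1\ge1$ independent of $\delta$.

For small $\delta$, the gap between $\lambda$ and $3\lambda$ makes the cone invariant afterwards, and $|w_+|$ grows in it at rate at least $2\lambda$. As $w$ stays bounded, we get $\eta|\zeta-\tilde\zeta|\,\eta^{-2}\le C$. The admissible values of $\zeta_{j,t_0}$ thus form a set of diameter at most $C\eta$. Fubini's theorem proves the claim.

**Step 3: compactness.** Before $t_1$, the state lies in a closed set $\mathcal D$ defined by the following bounds: $A_0\le A\le C$; $D\le C\delta_0$; $y$ is $\mathcal K$-valued and $C$-Lipschitz; and $p$ is within $\delta_0$ of a constant in the allowed range of $Q$. On $\mathcal D$ we have $N_p(n)\ge c$.

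Every sequence in $\mathcal D$ with $g_p(n)\to0$ has a convergent subsequence. This follows from the Arzelà–Ascoli theorem, the compactness of $J*$, and the identity $n=(J*(pn^2)-g_p(n))/N_p(n)$.

Fix $\gamma>0$. The sets

$$\Sigma=\mathcal D\cap\{g_p(n)=0,\ \Gamma\ge\gamma\},\qquad\Sigma_0=\Sigma\cap\{mN_p(n)=1\}$$

are compact. A state of $\mathcal D$ with $\Gamma\ge\gamma$ and small $g_p(n)$ is close to $\Sigma$. If $mN_p(n)-1$ is also small, it is close to $\Sigma_0$.

Cover $\Sigma_0$ by finitely many open balls from Step 2. Choose an integer $T\asymp\log(1/\eta)$ that exceeds all their escape times. Cut $[0,t_1]$ into windows of length $T$; the remainder is negligible because $\varepsilon T\to0$. Call a time interval *relevant* if $\Gamma\ge\gamma$ somewhere in it.

**Step 4: most relevant windows are nearly stationary.** We claim that, for each $\nu>0$, the state $(A,n,y)$ oscillates by more than $\nu$ on only $o(1/(\varepsilon T))$ relevant windows, uniformly in the noise.

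By (13), $\frac d{dt}N_p(n)\ge c\|g_p(n)\|^2-C(\varepsilon+\eta^2)$. Since $N_p$ is bounded,

$$\int_0^{t_1}\big(\|g_p(n)\|^2+\|\dot n\|^2\big)\,dt\le C\,\frac{\varepsilon+\eta^2}\varepsilon.\tag{15}$$

Group the windows into blocks of $\ell$, where $\ell$ is fixed, and fix $\nu_1>0$. On a block, $y$ changes by $O(\varepsilon\ell T)=o(1)$. We show that $n$ oscillates by at most $\nu_1$ on all but $o(1/(\varepsilon T))$ relevant blocks.

For $d\ge2$, Eq. (15) and the Cauchy–Schwarz inequality bound the total variation of $n$ by $C(\varepsilon+\eta^2)^{1/2}/\varepsilon$. By (5), this is $o(1/(\varepsilon T))$, as required.

For $d=1$, consider the Hessian at a point $(n_*,p_*)$ of $\Sigma$. By Lemma 1(a) and the smallness of $\delta_0$, it is negative definite on a subspace of codimension one. By Step 1 it has a positive direction, so it is invertible. By compactness, $\|g_{p_*}(n)\|\ge c\|n-n_*\|$ on a neighborhood of $n_*$, with $c$ and the size of the neighborhood uniform over $\Sigma$.

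Now $g_p(n)$ is uniformly Lipschitz in $t$, and the right side of (15) is $o(1/(\varepsilon T))$. So on all but $o(1/(\varepsilon T))$ blocks, $\|g_p(n)\|$ stays below any prescribed positive number. If such a block is relevant, the state comes close to a point of $\Sigma$. Then $g_{p_*}(n)$ is small throughout the block. Thus $n$ cannot cross a small sphere about $n_*$, and it oscillates by at most $\nu_1$.

It remains to treat $A$, for any $d$. On the blocks just obtained,

$$\dot A=\frac{A\,(NA-1-\kappa_1A^2)}{1+\kappa_1A^2}+O(\nu_1)+o(1),$$

with constants $N$ and $\kappa_1\ge c$ that depend on the block. The quadratic determines the sign of $\dot A$ outside a set of values of $A$ of measure $O(\sqrt{\nu_1})$. For small $\nu_1$, we can therefore choose $O(1/\nu)$ levels of $A$, with gaps smaller than $\nu/2$, at each of which $\dot A$ has a fixed sign.

Each level is visited at most once in the block. Hence $A$ oscillates by more than $\nu/2$ on at most $C/\nu$ of its $\ell$ windows. Since $\ell$ is arbitrary, the claim follows.

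**Step 5: conclusion.** Take a relevant window on which the state oscillates by at most $\nu$. Integrating (13) over a unit of time shows that $\|g_p(n)\|+|mN_p(n)-1|\le C(\nu+\eta)$ there. If $\nu$ is small, Step 3 places the state in a single ball of the cover for the whole window. By Step 2, this has probability at most $C\eta$ for each window.

Since $\Gamma$ is bounded, and is below $\gamma$ on the windows that are not relevant, the upper limit of the expectation is at most $\gamma S$. Finally, $\gamma$ is arbitrary. ∎

### 4.4 The Uniform Depletion

We now prove the central estimate of Theorem 1. Let $\bar r$ be the spatial mean of $r$, and define

$$Y_\varepsilon'=F(Y_\varepsilon)+\bar rH(Y_\varepsilon),\qquad Y_\varepsilon(0)=y_0,\qquad Q=W(Y_\varepsilon),$$

$$\vartheta(x,s)=\int_0^s(r-\bar r)\,ds_1.$$

Thus $\vartheta$ is the accumulated excess firing at $x$.

Choose a neighborhood $\mathcal O$ of the curve $Y([0,S])$ on which $\chi\le-c$ and $W\ge\sqrt{\bar k}/2$. For statement (iii), use the curve $Y([0,S_*])$ and take $S$ slightly larger than $S_*$. Let $t_1$ be the first of four times: $t_{\rm off}$, $S/\varepsilon$, the time when $\Theta=\delta_0$, and the time when $Y_\varepsilon$ leaves $\mathcal O$.

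**The energy.** A bump changes the synapses with the profile $\rho$, and by (14) it senses them with the profile $\sigma$. We connect the two through the inner product

$$(f,h)_*=L^{-d}\sum_\omega|\omega|^2\,\frac{\hat\sigma(\omega)}{\hat\rho(\omega)}\,\hat f(\omega)\overline{\hat h(\omega)},$$

which ignores constants. It has three properties:

$$(f,\rho(\cdot-z))_*=-\Delta(\sigma*f)(z),\qquad\|f\|_\infty\le C|f|_*\ \text{ if }\textstyle\int f=0,\qquad|vw|_*\le C\|v\|\|w\|.\tag{16}$$

The first is Fourier inversion. The second follows from Lemma 1(b) and the Cauchy–Schwarz inequality. For the third, $|\omega_1|^2+|\omega-\omega_1|^2\ge|\omega|^2/2$ gives $|\widehat{vw}(\omega)|\le e^{-|\omega|^2/8}\|v\|\|w\|$. The resulting sum converges by Lemma 1(b), because $1/6<1/4$.

Since $r=Amn^2$, the third property gives

$$r=R\,\rho(\cdot-z)+O(D),\qquad R=\frac{Am}{\|U\|^2}\in[c,C],\tag{17}$$

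in $|\cdot|_*$ as well as uniformly. Put $V(s)=\sup_{[0,s]}|\vartheta|_*$. It is bounded for $s\le S$.

**The efficacy in terms of $\vartheta$.** We use the Doss–Sussmann change of variables [16]. Cut off $F$ and $H$ away from $\mathcal K$, let $\Psi_\theta$ be the flow of $H$, and write $y=\Psi_\vartheta(\tilde y)$ at each $x$. Then

$$\tilde y'=\tilde F(\vartheta,\tilde y)+\bar rH(\tilde y),\qquad\tilde F(\theta,\cdot)=(D\Psi_\theta)^{-1}F\circ\Psi_\theta.$$

At $\vartheta=0$ this is the equation for $Y_\varepsilon$. Let $\mathcal M(s,s_1)$ be the propagator of its linearization along $Y_\varepsilon$. Taylor's formula and Gronwall's inequality give, uniformly in $x$,

$$\tilde y-Y_\varepsilon=\int_0^s\mathcal M(s,s_1)\,\partial_\theta\tilde F(0,Y_\varepsilon(s_1))\,\vartheta(x,s_1)\,ds_1+O(V^2).$$

Consequently $\|y-Y_\varepsilon\|_\infty\le CV$, and

$$p-Q=\chi\vartheta+\psi+O(V^2),\qquad\psi=\int_0^sq(s,s_1)\,\vartheta(\cdot,s_1)\,ds_1.\tag{18}$$

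Here $\chi=\chi(Y_\varepsilon(s))$. The scalar kernel $q$ does not depend on $x$, and both $q$ and $\partial_sq$ are bounded. In particular $\Theta\le CV$, so $D\le C(V+\eta)$ by Lemma 2.

**The estimate.** The remainder in (18) is controlled only in the supremum norm. This suffices, because it is tested against smooth functions:

$$\|U\|^3\,\Gamma=\Delta\big(\sigma*(\chi\vartheta+\psi)\big)(z)+O(V^2+VD).$$

On the other hand, $\vartheta'=r-\bar r$ and $|\chi\vartheta+\psi|_*\le CV$. Equations (16) and (17) therefore yield

$$(\chi\vartheta+\psi,\ \vartheta')_*=-R\,\|U\|^3\,\Gamma+O(V^2+\eta^2).$$

We now use $\chi\le-c$. With $\phi=\psi/|\chi|$,

$$\frac12\frac d{ds}|\vartheta|_*^2\le(\phi,\vartheta')_*+C(\Gamma_++V^2+\eta^2).\tag{19}$$

We have $|\phi(s)|_*\le C\int_0^sV$ and $|\phi'|_*\le CV$. Integration by parts gives

$$\int_0^s(\phi,\vartheta')_*\,ds_1\le\tfrac14|\vartheta(s)|_*^2+C\int_0^sV^2\,ds_1.$$

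Integrating (19) and taking the supremum, we obtain

$$V(s)^2\le C\int_0^s(V^2+\Gamma_+)\,ds_1+C\eta^2,\qquad s\le\varepsilon t_1.$$

By Gronwall's inequality and Lemma 3,

$$V(\varepsilon t_1)\to0\quad\text{in probability}.\tag{20}$$

Hence $\Theta$, $D$ and $\|y-Y_\varepsilon\|_\infty$ tend to zero, uniformly up to $t_1$. This argument needs only upper and lower bounds on the height of the bump, so it remains valid during the collapse.

### 4.5 The Plateau Behavior

By (20), we may work on events of probability tending to one on which the errors below are uniformly $o(1)$. Put $B=A/\|U\|$. Since $\|U\|^2=\int U^3$, Eq. (13) gives, up to $t_1$,

$$\dot B=f(B,Q)+o(1),\qquad f(B,Q)=-B+\frac{QB^2}{1+\bar kB^2/4},\qquad\bar r=\frac M{L^d}\,\frac{B^2}{1+\bar kB^2/4}+o(1).\tag{21}$$

*Proof of Theorem 1(i).* Choose $\delta>0$ with $W(Y)\ge\sqrt{\bar k}+2\delta$ on $[0,S]$. While $Q\ge\sqrt{\bar k}+\delta$, the number $b(Q)$ is a zero of $f$ with $\partial_Bf\le-c$, and it moves at speed $O(\varepsilon)$. The difference $B-b(Q)$ starts at zero, so it cannot reach $\pm\nu$ for any small fixed $\nu$.

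Thus $B=b(Q)+o(1)$ and $\bar r=\bar R(Q)+o(1)$. Since $\bar R$ is Lipschitz in this range, Gronwall's inequality gives $Y_\varepsilon-Y\to0$ uniformly. So $Q$ stays in this range and $Y_\varepsilon$ stays in $\mathcal O$. A stationary bump has $1=mN_p\le C_0A$, so $A\ge2A_0-o(1)$. Also $\Theta\to0$. Therefore $t_1=S/\varepsilon$, and (i) follows.

*Proof of (ii).* By (i), $r=R_0(s)\rho(\cdot-z)+o(1)$, where $R_0=b(W(Y))/W(Y)$ is positive and continuous. Take a Fourier coefficient $\omega\ne0$ in (20). Since $\hat\rho(\omega)>0$,

$$\sup_{s\le S}\Big|\int_0^sR_0(s_1)\,e^{-i\omega\cdot z(s_1/\varepsilon)}\,ds_1\Big|\to0.$$

Approximating $1/R_0$ uniformly by step functions removes the weight. Trigonometric polynomials are dense in $C(\mathbb T)$, so (ii) follows.

*Proof of (iii).* By (i), $\varepsilon t_{\rm off}\ge S_*-o(1)$. Take $S=S_*+\delta$ with $\delta$ small, and suppose that $\varepsilon t_{\rm off}>S$.

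The function $Y_\varepsilon$ has bounded speed and converges to $Y$ before $S_*$. Hence $Y_\varepsilon(S_*)\to Y(S_*)$, and $Y_\varepsilon$ stays within $C\delta+o(1)$ of $Y(S_*)$ on $[S_*-\delta,S_*+\delta]$. In particular, $t_1=S/\varepsilon$. With $b_*=2/\sqrt{\bar k}$,

$$f\big(B,\sqrt{\bar k}\big)=-\frac{B\,(1-B/b_*)^2}{1+B^2/b_*^2}.$$

Fix a small $\nu$. If $\delta$ is small enough, then on this slow interval $\dot B\le-c$ whenever $|B-b_*|\ge\nu$. So $B$ falls below $b_*+\nu$ within a fast time $O(1)$. If it fell to $b_*-\nu$, shut-off would follow within a further fast time $O(1)$. Hence $|B-b_*|\le\nu$ on $[S_*,S_*+\delta/2]$.

For small $\nu$ and $\delta$, Eq. (21) then gives $Q'\le\frac12(W\circ Y)'(S_*)<0$ on that interval. Thus $Q\le\sqrt{\bar k}-c\delta$ on $[S_*+\delta/4,S_*+\delta/2]$. There $f$ is bounded above by a negative constant for all admissible $B$, so shut-off occurs within a fast time $O(1)$. This contradicts $\varepsilon t_{\rm off}>S$. Since $\delta$ is arbitrarily small, (iii) follows. ∎

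*Proof of Corollary 2.* Here $\chi=-\bar\beta P<0$. The right side of (9) is strictly decreasing in $P$ and negative at $P=1$. At $P=\sqrt{\bar k}$ it has the sign of $\bar\beta_c-\bar\beta$.

If $\bar\beta<\bar\beta_c$, then $P$ decreases to a limit above $\sqrt{\bar k}$, so $S_*=\infty$. If $\bar\beta>\bar\beta_c$, then $P$ reaches $\sqrt{\bar k}$ with negative slope at the time (11). Theorem 1 applies in both cases. ∎

### 4.6 The Retention Behavior

*Proof of Theorem 3(a).* From (2), $p=1+\chi(y_0)\int_0^sr\,ds_1+O(s^2)$. Lemma 2 with $Q=1$ gives $\Theta\le Cs$ and $D\le C(s+\varepsilon)$. Hence $\dot B=f(B,1)+O(s+\varepsilon)$, and $B$ stays near $b(1)$ on a fixed small interval $[0,s_0]$.

By symmetry and Lemma 1(b), $\nabla(\sigma*\rho)(x)=-c_1x+O(|x|^3)$ with $c_1>0$. Lift $z$ to $\mathbb R^d$ and put $\bar z=\int_0^sRz\,ds_1\big/\int_0^sR\,ds_1$. The bound $|z|\le\sqrt s$ holds initially, because $\dot z$ is bounded. As long as it holds, (14) and (17) give

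$$\dot z=-\mu(t)\,(z-\bar z)+O(s^2+\varepsilon),\qquad\mu\ge cs,\qquad\bar z'=\frac{R\,(z-\bar z)}{\int_0^sR\,ds_1}.$$

Therefore

$$\frac d{dt}|z-\bar z|\le-cs\,|z-\bar z|+C(s^2+\varepsilon).$$

Since $\dot s=\varepsilon$, a large multiple of $s$ is a supersolution. Thus $|z-\bar z|\le Cs$, which gives $|\bar z'|\le C$ and $|z|\le Cs$. For small $s_0$ this is less than $\sqrt s$, so the bound persists up to $s_0$.

*Proof of (b).* Equation (3) gives $1-p=\bar\beta\int_0^se^{-(s-s_1)}pr\,ds_1$. With $Q=1$, both $\Theta$ and $D$ are $O(\varepsilon)$, and $pr=R\rho(\cdot-z)+O(\varepsilon)$. The constants are uniform in $\bar k$. Since $|\nabla(\sigma*\rho)(x)|\le C|x|$, Eq. (14) yields

$$|z'|\le C\sup_{[0,s]}|z|+C(\varepsilon+\eta/\varepsilon).$$

Gronwall's inequality gives $z\to0$.

*Proof of (c).* The noiseless solution is even in $x$. The noisy solution differs from it by at most $C\eta e^{Ct}$, which is $o(1)$ for $t\le S/\varepsilon$. If (i) holds, then $U(\cdot-z)-U(\cdot+z)\to0$, so $2z\to0$ in $\mathbb T$, uniformly in time. Since $z$ is continuous and starts at $0$, it follows that $z\to0$. This contradicts (ii). ∎

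## 5 Conclusions and Discussions

We have shown that, in the slow-synapse limit with weak noise, a depressing CANN started from rest depletes all its synapses at the same rate. The reason is contained in Eq. (19). To leading order, uneven depletion can grow only while the bump sits at an unstable position, and the noise makes such time negligible. Equation (8), the boundary (10) and the lifetime (11) follow from this.

The result limits the use of the plateau as a memory. At fixed parameters, STD can still end the activity after a time of order $\tau_d$, but the bump has left the cue long before. Theorem 3 gives two ways to keep it: synapses that facilitate initially, or depression as weak as $\tau_s/\tau_d$.

There is no conflict with the simulations of [2]. Their working point has $\varepsilon=0.02$, $\bar\beta=0.0085$ and $1-\bar k=0.05$, which is the scaling of Theorem 3(b). Theorem 1 shows that the centered plateau does not survive when the time scales are separated further at fixed $\bar k$ and $\bar\beta$, in the presence of weak noise.

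Several questions remain open. We give no rate of convergence and no numerical value of $L_0$. We do not treat the range $\varepsilon\ll\bar\beta\ll1$, the borderline cases $\bar\beta=\bar\beta_c$ and $\chi(y_0)=0$, or cues that last long enough to deplete the synapses. Equidistribution is a statement about time intervals, so it does not exclude a decoder with an arbitrarily precise clock. Finally, the proof uses the positivity of $\hat\sigma/\hat\rho$. This can fail for other gain functions, and it would be interesting to know whether depletion then forms spatial patterns.
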